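\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Anon Revisited: Short Convergence Proofs for Delayed Pre-conditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence proofs for adaptive optimizers usually depend on a monotone pre-conditioner. The Anon optimizer of Zhang et al.\ gives up monotonicity, refreshes its pre-conditioner only at sparse times, and converges for every real adaptivity $\gamma$. However, its existing analyses follow the changes of the effective step size from each iteration to the next. We show that this bookkeeping can be avoided. In the non-convex setting, smoothness at both endpoints of a step turns the momentum recursion into a scalar recursion for the decrease of the objective, with no difference of learning rates in it. In the convex setting, two applications of Abel's inequality bound the regret of a whole block. Each proof is self-contained and takes less than a page. We recover both of Anon's convergence theorems with constants no larger than the original ones, after restoring a missing $\epsilon$ in their definition. Under the same assumptions, the non-convex rate improves from $O(\ln T/\sqrt T)$ to $O(1/\sqrt T)$.
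\end{abstract}

\section{Introduction}

Adaptive optimizers such as Adam \citep{kingma2015} rescale a momentum vector by statistics of past gradients. When this scale moves freely, they can fail to converge, and the usual remedy is to force it to be monotone \citep{reddi2018}. \citet{zhang2026a} proposed another remedy, \emph{Incremental Delay Update} (IDU), which freezes the scale on blocks of doubling length. Their main theoretical result is that the resulting optimizer, Anon, converges for every adaptivity $\gamma\in\R$. It consists of a convex regret bound (their Theorem~3.2) and a non-convex stationarity bound (their Theorem~3.4). Each proof takes several pages. A later revision \citep{zhang2026b} modifies the algorithm and streamlines the analysis, which is still organized around the variation of the effective step size. This leaves a natural question: \emph{if the pre-conditioner almost never changes, why should the proof pay for a change at every step?}

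The reason is that the learning rate $\eta_t$ is merged with the scaling matrix $V_t$ at the start of the argument. The product $\eta_tV_t$ moves at every step, although $V_t$ does not. We keep the two apart. We first derive a scalar inequality for one step, and then let each monotone schedule enter separately as a weight.

Our contributions are as follows:
\begin{itemize}[topsep=2pt,itemsep=1pt,leftmargin=*]
\item \textbf{A Two-Endpoint Proof of the Non-convex Theorem:} We express both terms of the momentum recursion through values of the objective. The proof needs no auxiliary iterate, no estimate of the variation of $\eta_tV_t$, and no Young's inequality.
\item \textbf{A One-Block Proof of the Convex Theorem:} We replace the long telescoping computation by two uses of a two-line lemma. The proof also covers momentum bias correction, which the original proof leaves out.
\item \textbf{Stronger Conclusions from the Same Argument:} The non-convex rate loses its logarithm, and both theorems hold for non-diagonal pre-conditioners and arbitrary prescribed refresh times.
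\end{itemize}

\section{Preliminaries}

\subsection{Review of the Anon Optimizer}

Let $\cF\subseteq\R^d$ be closed and convex. We write $\|x\|$ for the Euclidean norm, $\|x\|_S^2=\ip{x}{Sx}$, and $\Pi_{\cF,S}$ for the projection onto $\cF$ in the norm $\|\cdot\|_S$. Starting from a fixed $\theta_1\in\cF$ and $m_0=0$, Anon receives a gradient $g_t$ at $\theta_t$ and sets
\begin{equation}\label{eq:anon}
m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad
\theta_{t+1}=\Pi_{\cF,V_t^{-1}}\big(\theta_t-\alpha_tV_tm_t\big).
\end{equation}
Here $0\le\beta_{1,t}\le\beta_1<1$. The step is $\alpha_t=\eta_t/(1-\beta_1^t)$ with bias correction and $\alpha_t=\eta_t$ without it. If $\|g_t\|_\infty\le G_\infty$ for all $t$, then $\|m_t\|_\infty\le G_\infty$ by induction.

Fix integer \emph{refresh times} $1=a_1<a_2<\cdots$, put $a_0=0$, and let $\tilde a_T$ count the refreshes up to time $T$. On the \emph{block} $a_k\le t<a_{k+1}$, IDU uses $V_t=\operatorname{diag}(v_k)$, where, element-wise,
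\[
v_1^{-2}=\sigma_1^\gamma,\qquad v_k^{-2}=\beta_3v_{k-1}^{-2}+(1-\beta_3)\sigma_k^\gamma .
\]
The vector $\sigma_k$ is the average of $g_s^2+\epsilon$ over $a_{k-1}<s\le a_k$, with weights proportional to $\beta_2^{a_k-s}$, where $\epsilon>0$ and $\beta_2\in[0,1)$. Anon takes $a_k=2^{k-1}$ and $\beta_3=1/2$. Our proofs use only the following properties.

\begin{definition}\label{def:delayed}
Symmetric matrices $\{V_t\}$ form a \emph{delayed pre-conditioner} with bounds $0<C_l\le C_u$ if $V_t$ is determined by $g_1,\dots,g_t$, is constant on each block, and satisfies $C_lI\preceq V_t\preceq C_uI$.
\end{definition}

Every coordinate of $\sigma_k$ lies in $[\epsilon,G_\infty^2+\epsilon]$, and $v_k^{-2}$ is a convex combination of $\sigma_1^\gamma,\dots,\sigma_k^\gamma$. Hence IDU satisfies Definition~\ref{def:delayed} for every $\gamma\in\R$, with
\begin{equation}\label{eq:C}
C_l=\min\{\epsilon^{-\gamma/2},(G_\infty^2+\epsilon)^{-\gamma/2}\},\qquad
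C_u=\max\{\epsilon^{-\gamma/2},(G_\infty^2+\epsilon)^{-\gamma/2}\}.
\end{equation}
The convex theorem of \citet{zhang2026a} prints $G_\infty^{-\gamma}$ in place of $(G_\infty^2+\epsilon)^{-\gamma/2}$. Their revision includes the $\epsilon$, and Appendix~\ref{app:limits} shows that the theorem is false without it.

\subsection{The Cost of Existing Analyses}\label{sec:existing}

\paragraph{The Convex Case}
The standard proof combines the projection inequality of \citet{zinkevich2003} with the momentum recursion, as in \citet{reddi2018}. It produces squared distances with weights $1/(\eta_t(1-\beta_{1,t}))$. These weights need not be monotone, an obstacle pointed out by \citet{tran2019}. \citet{zhang2026a} therefore split the weighted increments into changes of momentum, changes inside blocks, and changes between blocks. \citet{alacaoglu2020} instead decompose the momentum first and estimate the displacement of the iterates, which yields $O(\sqrt T)$ regret for AMSGrad with constant momentum. \citet{zhang2026b} obtain that rate for their modified algorithm by telescoping the inverse effective step on each block; their theorem concerns constant momentum. We keep the standard one-step inequality and observe that its weight is a product of two monotone sequences, which can be removed one after the other.

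\paragraph{The Non-convex Case}
Table~\ref{tab:proofs} compares the main approaches. The proof of \citet{zhang2026a} follows the same pattern as that of \citet{alacaoglu2020}. It pairs the momentum recursion with $Q_t=\eta_tV_t\nabla f(\theta_t)$. It must then bound a descent term, a gradient drift, a boundary term and, twice, the variation of $\eta_tV_t$. \citet[Section~5.1]{zhang2026b} bound this variation through its endpoints and increases. In our proof a single smoothness estimate replaces the first three bounds, and the variation of $\eta_tV_t$ never appears.

\begin{table}[h]
\centering\small
\caption{How non-convex analyses handle momentum and a changing scale.}
\label{tab:proofs}
\vspace{4pt}
\begin{tabular}{lll}
\toprule
\textbf{Analysis} & \textbf{Device for momentum} & \textbf{Matrix increments to bound}\\
\midrule
\citet{chen2019} & auxiliary iterate & of $\eta_tV_t$, at every step\\
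\citet{alacaoglu2020} & decomposition against $Q_t$ & of $\eta_tV_t$, at every step\\
\citet{zhang2026a} & decomposition against $Q_t$ & of $\eta_tV_t$, at every step\\
This paper & smoothness at both endpoints & of $V_t$, zero inside a block\\
\bottomrule
\end{tabular}
\end{table}

The individual tools have precedents. Comparing $\ip{\nabla f(\theta_t)}{\theta_t-\theta_{t-1}}$ with $f(\theta_t)-f(\theta_{t-1})$ is a familiar step for the convex heavy-ball method \citep{ghadimi2015}. Successive objective values also enter the non-convex heavy-ball analyses of \citet{defazio2020} and \citet{zhangshigu2026}. Passing to the previous pre-conditioner before taking expectations is standard \citep{chen2019}. For plain SGD, a bounded objective is known to remove the logarithm from the rate \citep{wang2021}. Our contribution is to combine these ideas after dividing each decrease of $f$ by its own learning rate, so that the momentum recursion involves no ratio or difference of learning rates.

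\section{Convergence for Every Real Adaptivity}

Both theorems below apply to Anon for all $\gamma\in\R$ through \eqref{eq:C}. Their complete proofs are in Appendices~\ref{app:convex} and~\ref{app:nonconvex}.

\subsection{One Block at a Time}

\begin{theorem}[Regret in online convex optimization]\label{thm:convex}
Run \eqref{eq:anon}, with or without bias correction, using a delayed pre-conditioner, $\eta_t=\eta_0/\sqrt t$ with $\eta_0>0$, and a non-increasing schedule $\beta_{1,t}\in[0,\beta_1]$. Suppose that each $f_t$ is convex, $g_t\in\partial f_t(\theta_t)$, $\|g_t\|_\infty\le G_\infty$, and $\|x-y\|_\infty\le D_\infty$ for all $x,y\in\cF$. Then for every $\theta^*\in\cF$,
\begin{align}
\sum_{t=1}^T[f_t(\theta_t)-f_t(\theta^*)]
\le{}&\frac{dD_\infty^2}{2(1-\beta_1)C_l\eta_0}\Big(\sqrt T+\sum_{k=1}^{\tilde a_T-1}\sqrt{a_{k+1}}\Big)\nonumber\\
&+\frac{dD_\infty G_\infty}{1-\beta_1}\sum_{t=1}^T\beta_{1,t}
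+\frac{dG_\infty^2C_u\eta_0}{1-\beta_1}\sqrt T .\label{eq:regret}
\end{align}
\end{theorem}

This implies Theorem~3.2 of \citet{zhang2026a}, whose bound is \eqref{eq:regret} with the first term doubled and two nonnegative terms added. Summing two geometric series gives the rate.

\begin{corollary}
If $a_k=2^{k-1}$ and $\beta_{1,t}\le\beta_1\lambda^{t-1}$ with $0<\lambda<1$ in Theorem~\ref{thm:convex}, the regret is at most
\[
\frac{d}{1-\beta_1}\bigg[\Big(\frac{(3+\sqrt2)D_\infty^2}{2C_l\eta_0}+G_\infty^2C_u\eta_0\Big)\sqrt T+\frac{\beta_1D_\infty G_\infty}{1-\lambda}\bigg]=O(\sqrt T).
\]
\end{corollary}

\subsection{Both Endpoints of a Step}

\begin{theorem}[Stationarity in non-convex stochastic optimization]\label{thm:nonconvex}
Let $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$ and $\theta_{t+1}=\theta_t-\eta_tV_tm_t$ on $\R^d$, where $\beta_1\in[0,1)$, $\{V_t\}$ is a delayed pre-conditioner, and $\eta_t>0$ is deterministic and non-increasing. Assume:
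\begin{itemize}[topsep=2pt,itemsep=0pt,leftmargin=*]
\item $f\ge f^*$ is differentiable, with an $L$-Lipschitz gradient;
\item $\E[g_t\mid g_1,\dots,g_{t-1}]=\nabla f(\theta_t)$ and $\|g_t\|_\infty\le N$ almost surely.
\end{itemize}
Put $M=dN^2C_u$ and $H=LdN^2C_u^2$. Then
\begin{equation}\label{eq:weighted}
C_l\sum_{t=1}^T\eta_t\,\E\|\nabla f(\theta_t)\|^2\le f(\theta_1)-f^*+\frac{1}{1-\beta_1}\Big(H\sum_{t=1}^T\eta_t^2+2M\sum_{k=1}^{\tilde a_T}\eta_{a_k}\Big).
\end{equation}
If in addition $f\le F$, then
\begin{equation}\label{eq:unweighted}
C_l\sum_{t=1}^T\E\|\nabla f(\theta_t)\|^2\le\frac{F-f^*}{\eta_T}+\frac{1}{1-\beta_1}\Big(H\sum_{t=1}^T\eta_t+2M\tilde a_T\Big).
\end{equation}
\end{theorem}

The following consequence is Theorem~3.4 of \citet{zhang2026a}, with its original constants.

\begin{corollary}\label{cor:source}
Suppose $f\le F$ and $\eta_t=\eta_0t^{-p}$ with $p\in(0,1)$ in Theorem~\ref{thm:nonconvex}. Then
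\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\theta_t)\|^2\le\frac{T^{p-1}}{\eta_0C_l}\Big(F-f^*+K\int_1^Tt^{-2p}\,\mathrm dt+J+K\Big),
\]
where
\[
J=\frac{\beta_1^2dN^2}{4L(1-\beta_1)^2}+\frac{3M\eta_0}{1-\beta_1}\sum_{k=1}^{\tilde a_T}(a_k-\ind_{k\ne1})^{-p},\qquad
K=\Big(\frac1{1-\beta_1}+\frac12\Big)H\eta_0^2 .
\]
\end{corollary}

\paragraph{Intuition}
The iterate $\theta_t$ ends one step and starts the next. Its gradient therefore measures the decrease of $f$ along both $V_{t-1}m_{t-1}$ and $V_tm_t$. Inside a block, $V_tm_t-\beta_1V_{t-1}m_{t-1}$ is exactly $(1-\beta_1)V_{t-1}g_t$. So the same combination of two consecutive decreases, each taken per unit learning rate, controls the squared gradient in expectation.

\paragraph{A Rate Without the Logarithm}
For $\eta_t=\eta_0/\sqrt t$, inequality \eqref{eq:unweighted} gives
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\theta_t)\|^2\le\frac1{C_l\sqrt T}\Big(\frac{F-f^*}{\eta_0}+\frac{2H\eta_0}{1-\beta_1}\Big)+\frac{2M\tilde a_T}{(1-\beta_1)C_lT}.
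\]
Anon has $\tilde a_T\le1+\log_2T$, so its rate is $O(1/\sqrt T)$ under the hypotheses for which \citet{zhang2026a} obtain $O(\ln T/\sqrt T)$. The same rate holds whenever $\tilde a_T=O(\sqrt T)$, for example when $a_k=k^2$.

\section{Conclusion}

We gave short proofs of both convergence theorems for Anon. Once the learning rate is kept apart from the pre-conditioner, each theorem reduces to a one-step scalar inequality and Abel's inequality. IDU enters only through Definition~\ref{def:delayed}, so the proofs apply unchanged to any bounded symmetric scaling that is frozen on blocks.

\begin{thebibliography}{99}\small

\bibitem[Alacaoglu et~al.(2020)]{alacaoglu2020}
A.~Alacaoglu, Y.~Malitsky, P.~Mertikopoulos, and V.~Cevher.
A new regret analysis for Adam-type algorithms. \emph{ICML}, 2020. arXiv:2003.09729.

\bibitem[Chen et~al.(2019)]{chen2019}
X.~Chen, S.~Liu, R.~Sun, and M.~Hong.
On the convergence of a class of Adam-type algorithms for non-convex optimization. \emph{ICLR}, 2019. arXiv:1808.02941.

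\bibitem[Defazio(2020)]{defazio2020}
A.~Defazio.
Momentum via primal averaging: Theoretical insights and learning rate schedules for non-convex optimization. arXiv:2010.00406, 2020.

\bibitem[Ghadimi et~al.(2015)]{ghadimi2015}
E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson.
Global convergence of the heavy-ball method for convex optimization. \emph{European Control Conference}, 2015.

\bibitem[Kingma and Ba(2015)]{kingma2015}
D.~P. Kingma and J.~Ba.
Adam: A method for stochastic optimization. \emph{ICLR}, 2015. arXiv:1412.6980.

\bibitem[Phuong and Phong(2019)]{tran2019}
Tran Thi Phuong and Le Trieu Phong.
On the convergence proof of AMSGrad and a new version. arXiv:1904.03590, 2019.

\bibitem[Reddi et~al.(2018)]{reddi2018}
S.~J. Reddi, S.~Kale, and S.~Kumar.
On the convergence of Adam and beyond. \emph{ICLR}, 2018. arXiv:1904.09237.

\bibitem[Wang et~al.(2021)]{wang2021}
X.~Wang, S.~Magn\'usson, and M.~Johansson.
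On the convergence of step decay step-size for stochastic optimization. arXiv:2102.09393, 2021.

\bibitem[Zhang, Shi, and Gu(2026)]{zhangshigu2026}
J.~Zhang, Q.~Shi, and Y.~Gu.
Stochastic heavy ball with Polyak step size and Armijo line search: A general convergence analysis. arXiv:2609.36668, 2026.

\bibitem[Zhang et~al.(2026a)]{zhang2026a}
Y.~Zhang, K.~Zhao, S.~Wu, Y.~Wang, J.~Wu, L.~H. U, S.~Drew, and X.~Niu.
Anon: Extrapolating adaptivity beyond SGD and Adam. arXiv:2605.02317, 2026.

\bibitem[Zhang et~al.(2026b)]{zhang2026b}
Y.~Zhang, K.~Zhao, S.~Wu, Y.~Wang, J.~Wu, L.~H. U, S.~Drew, and X.~Niu.
Anon: Tunable adaptivity with convergence guarantees. Revision of arXiv:2605.02317 dated December 31, 2026.

\bibitem[Zinkevich(2003)]{zinkevich2003}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}

\appendix
\section*{\LARGE Appendix}

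\section{Limitations and Future Work}\label{app:limits}

Like the theorem it reproves, Theorem~\ref{thm:convex} gives sublinear regret only when the momentum decays. The $O(\sqrt T)$ bound for constant momentum in \citet[Theorem~5.1 and Corollary~5.2]{zhang2026b} is a different statement, which we do not reprove. Our bounds also inherit the assumption of bounded gradients and the ratio $C_u/C_l$, which grows exponentially in $|\gamma|$. We leave both for future work.

The $\epsilon$ in \eqref{eq:C} cannot be dropped. For any $\epsilon>0$, take
\[
\cF=[0,1],\quad\theta_1=1,\quad f_t(\theta)=\sqrt\epsilon\,\theta,\quad G_\infty=\sqrt\epsilon,\quad\beta_1=0,\quad\gamma=20,\quad\eta_0=\epsilon^{19/2},\quad T=100 .
\]
Then $V_t=(2\epsilon)^{-10}$ and step $t$ has length $2^{-10}/\sqrt t$. Hence $\theta_t\ge1-20/1024$ for $t\le T$, and the regret against $\theta^*=0$ exceeds $98\sqrt\epsilon$. With the printed values $C_l=C_u=\epsilon^{-10}$, the original bound would be at most $\big(10(4+\sqrt2)+\tfrac12\big)\sqrt\epsilon<55\sqrt\epsilon$.

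\section{Theorem~\ref{thm:convex} in main paper}\label{app:convex}

\begin{lemma}[Abel's inequality]\label{lem:abel}
Let $w_a,\dots,w_b\ge0$, and let $y_a,\dots,y_b$ and $B$ be real.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item If $w_t$ is non-increasing and $\sum_{t=a}^ny_t\le B$ for all $a\le n\le b$, then $\sum_{t=a}^bw_ty_t\le w_aB$.
\item If $w_t$ is non-decreasing and $\sum_{t=n}^by_t\le B$ for all $a\le n\le b$, then $\sum_{t=a}^bw_ty_t\le w_bB$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), put $w_{b+1}=0$. Then $\sum_{t=a}^bw_ty_t=\sum_{n=a}^b(w_n-w_{n+1})\sum_{t=a}^ny_t\le w_aB$. Reversing the order of the indices gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Fix a block $\{a,\dots,b\}$, truncated at $T$, on which $V_t=V$. For $a\le t\le b+1$ let
\[
\Phi_t=\tfrac12\|\theta_t-\theta^*\|_{V^{-1}}^2\in[0,\Delta],\qquad\Delta=\frac{dD_\infty^2}{2C_l}.
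\]
Projection onto a closed convex set does not increase the distance to a point of that set. So for $a\le t\le b$,
\[
\Phi_{t+1}\le\tfrac12\|\theta_t-\theta^*-\alpha_tVm_t\|_{V^{-1}}^2
\le\Phi_t-\alpha_t\ip{m_t}{\theta_t-\theta^*}+\tfrac12\alpha_t^2dC_u\|m_t\|_\infty^2 .
\]
Substitute $m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$ in the inner product. Convexity and $|\ip{m_{t-1}}{\theta_t-\theta^*}|\le dD_\infty G_\infty$ give
\begin{equation}\label{eq:cstep}
f_t(\theta_t)-f_t(\theta^*)\le\ip{g_t}{\theta_t-\theta^*}
\le\frac{\Phi_t-\Phi_{t+1}}{(1-\beta_{1,t})\alpha_t}
+\frac{\beta_{1,t}dD_\infty G_\infty}{1-\beta_1}
+\frac{dC_u}2\cdot\frac{\alpha_t\|m_t\|_\infty^2}{1-\beta_{1,t}} .
\end{equation}

The weights $1/\alpha_t$ are non-decreasing, so Lemma~\ref{lem:abel}(ii) gives
\[
\sum_{t=a}^n\frac{\Phi_t-\Phi_{t+1}}{\alpha_t}\le\frac\Delta{\alpha_n}\le\frac{\Delta\sqrt b}{\eta_0}\qquad\text{for every }a\le n\le b .
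\]
The weights $1/(1-\beta_{1,t})$ are non-increasing, so by Lemma~\ref{lem:abel}(i) the first term of \eqref{eq:cstep} sums over the block to at most $\Delta\sqrt b/((1-\beta_1)\eta_0)$.

For the last term of \eqref{eq:cstep} we use
\begin{equation}\label{eq:bias}
\frac{\alpha_t\|m_t\|_\infty^2}{1-\beta_{1,t}}\le\frac{\eta_tG_\infty^2}{1-\beta_1}.
\end{equation}
This is immediate without bias correction. With it, induction gives $\|m_t\|_\infty\le(1-\prod_{s\le t}\beta_{1,s})G_\infty\le(1-\beta_{1,t}^{\,t})G_\infty$, and \eqref{eq:bias} follows from
\[
\frac{1-\beta_{1,t}^{\,t}}{1-\beta_{1,t}}=\sum_{j=0}^{t-1}\beta_{1,t}^{\,j}\le\frac{1-\beta_1^t}{1-\beta_1}.
\]

Now add up the blocks. The $k$-th block has $b<a_{k+1}$, the last has $b=T$, and $\sum_{t\le T}\eta_t\le2\eta_0\sqrt T$. This gives \eqref{eq:regret}.
\end{proof}

\section{Theorem~\ref{thm:nonconvex} in main paper}\label{app:nonconvex}

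\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
Write $\nabla_t=\nabla f(\theta_t)$. Both $\|m_t\|$ and $\|\nabla_t\|$ are at most $\sqrt dN$, the latter because $\nabla_t$ is a conditional mean of $g_t$. Set $V_0=C_uI$, $q_0=0$, and
\[
q_t=\frac{f(\theta_t)-f(\theta_{t+1})}{\eta_t}-\frac{H\eta_t}2\qquad(t\ge1).
\]
Apply the smoothness inequality $|f(y)-f(x)-\ip{\nabla f(x)}{y-x}|\le\frac L2\|y-x\|^2$ to the pair $\theta_t,\theta_{t+1}$ in both orders. Since $L\|V_tm_t\|^2\le H$, we get
\begin{equation}\label{eq:ends}
q_t\le\ip{\nabla_s}{V_tm_t}\le q_t+H\eta_t\qquad\text{for both }s=t\text{ and }s=t+1 .
\end{equation}
In particular $q_t\le\ip{\nabla_t}{V_tm_t}\le M$.

The momentum recursion, multiplied by $V_{t-1}$, reads
\[
(1-\beta_1)V_{t-1}g_t=V_tm_t-\beta_1V_{t-1}m_{t-1}+(V_{t-1}-V_t)m_t .
\]
The matrix $V_{t-1}-V_t$ has operator norm at most $C_u$, and it vanishes unless $t$ is a refresh time. Take the inner product with $\nabla_t$. Use the upper bound in \eqref{eq:ends} for step $t$ and the lower bound for step $t-1$ (for $t=1$, use $m_0=0$ and $q_0=0$):
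\begin{equation}\label{eq:nstep}
(1-\beta_1)\ip{\nabla_t}{V_{t-1}g_t}\le q_t-\beta_1q_{t-1}+H\eta_t+M\ind_{t\in\{a_k\}} .
\end{equation}
Both $\nabla_t$ and $V_{t-1}$ are determined by $g_1,\dots,g_{t-1}$, so $\E\ip{\nabla_t}{V_{t-1}g_t}=\E\ip{\nabla_t}{V_{t-1}\nabla_t}\ge C_l\E\|\nabla_t\|^2$. Hence
\begin{equation}\label{eq:key}
C_l\,\E\|\nabla_t\|^2\le\E\Big[q_t+\frac{\beta_1}{1-\beta_1}(q_t-q_{t-1})\Big]+\frac{H\eta_t+M\ind_{t\in\{a_k\}}}{1-\beta_1}.
\end{equation}

To prove \eqref{eq:weighted}, multiply \eqref{eq:key} by $\eta_t$ and sum over $t\le T$. On every sample path,
\[
\sum_{t=1}^T\eta_tq_t\le f(\theta_1)-f^*,\qquad\sum_{t=1}^T\eta_t(q_t-q_{t-1})\le\eta_1M\le M\sum_{k=1}^{\tilde a_T}\eta_{a_k}.
\]
The first bound is a telescoping sum. The second is Lemma~\ref{lem:abel}(i), since the initial sums of $q_t-q_{t-1}$ are $q_n\le M$, together with $a_1=1$.

To prove \eqref{eq:unweighted}, sum \eqref{eq:key} without weights. Lemma~\ref{lem:abel}(ii), with $w_t=1/\eta_t$ and $y_t=f(\theta_t)-f(\theta_{t+1})$, gives $\sum_{t\le T}q_t\le(F-f^*)/\eta_T$. Also $\sum_{t\le T}(q_t-q_{t-1})=q_T\le M\le M\tilde a_T$.
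\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
On the left of \eqref{eq:weighted}, use $\eta_t\ge\eta_0T^{-p}$. On the right, use $f(\theta_1)\le F$ and
\[
\frac{H}{1-\beta_1}\sum_{t=1}^T\eta_t^2\le K\Big(1+\int_1^Tt^{-2p}\,\mathrm dt\Big),\qquad
\frac{2M\eta_0}{1-\beta_1}\sum_{k=1}^{\tilde a_T}a_k^{-p}\le J .
\]
Then divide by $\eta_0C_lT^{1-p}$.
\end{proof}

\paragraph{Remark (bias correction and the revised algorithm).}
The rates $\eta_t/(1-\beta_1^t)$ are again non-increasing, so Theorem~\ref{thm:nonconvex} covers bias correction with these rates in place of $\eta_t$. The argument also covers the algorithm of \citet{zhang2026b}, whose diagonal $V_t$ stays between fixed positive bounds but may decrease inside a block. In that case
\[
\ip{\nabla_t}{(V_{t-1}-V_t)m_t}\le N^2\sum_{i=1}^d|(V_{t-1}-V_t)_{ii}|\le N^2\operatorname{tr}(V_{t-1}-V_t)+2M\ind_{t\in\{a_k\}},
\]
and the right side replaces the last term of \eqref{eq:nstep}. The trace terms have initial sums at most $N^2\operatorname{tr}V_0=M$. By Lemma~\ref{lem:abel}(i), both \eqref{eq:weighted} and \eqref{eq:unweighted} then hold with $4M$ in place of $2M$.

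\end{document}
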